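\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\toll}{\mathrm{toll}}
\newcommand{\tO}{\widetilde O}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{The gas station problem on trees and minor-free graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gas station problem asks for the cheapest journey through an $n$-vertex network when the tank is bounded, the price of fuel varies between vertices, and at most $\Delta$ stops are permitted. Papadopoulos and Christofides solved it in $O(\Delta n^2+n^2\log n)$ time, given the distances, and asked about particular classes of graphs.

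On trees and graphs of bounded treewidth we solve it exactly in $\tO(\Delta n^{3/2})$ time, and in $\tO(n^{3/2})$ time if the stops are unlimited. On graphs excluding any fixed minor, with polynomially bounded integer data, we solve it in $O(\Delta n^{2-\delta})$ expected time, where $\delta>0$ depends on the minor. Conversely, the single-source problem on caterpillars is at least as hard as the min-plus product of integer matrices of order $\Theta(\sqrt n)$. In particular, no combinatorial algorithm improves the exponent $3/2$ unless Boolean matrix multiplication has a truly subcubic combinatorial algorithm.
\end{abstract}

\maketitle

\section{Introduction}

A driver who wants to spend as little as possible on fuel has to choose a route, the places to stop, and the amount to buy at each of them. Khuller, Malekian and Mestre~\cite{KMM} called this the `gas station problem'. The known exact algorithms for general networks work with the distances between all pairs of stations, so they need at least quadratic time however simple the network is. Along a single road, with unlimited stops, linear time suffices~\cite{LGR}. Papadopoulos and Christofides~\cite[Section~3]{PC} asked what happens for other classes of graphs. We show that the quadratic cost per stop can be beaten on every proper minor-closed class, for polynomially bounded integer data, but that one road with side roads already encodes a min-plus matrix product.

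We use the following setting. A network is a directed graph $G$ on $n$ vertices with positive arc lengths, and $d(u,v)$ is the distance from $u$ to $v$. Terms such as `tree' and `minor' refer to the underlying undirected graph. Fuel costs $c(v)>0$ per unit at the vertex $v$, and a unit of fuel covers a unit of length. A {\bf journey} is a walk together with purchases along it, such that the tank starts empty and its level always lies in $[0,U]$. Each positive purchase is a {\bf stop}. We write $\OPT_\Delta(s,t)$ for the least cost of a journey from $s$ to $t$ with at most $\Delta$ stops, allowing $\Delta=\infty$. The {\bf single-source} problem is to find $\OPT_\Delta(s,t)$ for one $s$ and all $t$. The notation $\tO$ hides factors polylogarithmic in $n$.

Given the distances, the problem was solved in $O(\min\{n^3,\Delta n^2\log n\})$ time in~\cite{KMM} and in $O(\Delta n^2+n^2\log n)$ time in~\cite{PC}. Lin~\cite{Lin} solved the all-pairs problem in $O(n^3\log\Delta)$ time. Dorfman, Kaplan, Tarjan, Thorup and Zwick~\cite{DKTTZ} reduced it to shortest paths and min-plus products. With the recent algorithm of Alman and Vassilevska Williams~\cite{AV} for these two problems, their reduction gives $\tO(n^{2.9995})$ time for every $\Delta$ and polynomially bounded integer data. We have not found a subquadratic exact algorithm in the literature even for trees.

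Our first result uses the labels of Cohen, Halperin, Kaplan and Zwick~\cite{CHKZ}. A {\bf hub labelling of size $h$} gives each vertex $v$ two sets $\Out(v),\In(v)$ of at most $h$ abstract objects called hubs, with real numbers $\lambda(v,p)$ for $p\in\Out(v)$ and $\lambda(p,v)$ for $p\in\In(v)$, such that
\[ d(u,v)=\min\{\lambda(u,p)+\lambda(p,v): p\in\Out(u)\cap\In(v)\}\quad\text{for all $u,v$.}\]
Here, and throughout, an empty minimum is $\infty$.

\begin{theorem}\label{Hubs}
Given a hub labelling of size $h\le n$, the single-source gas station problem can be solved deterministically in $O(h^2n^{3/2}\log^3n)$ time with unlimited stops, and in $O(\Delta h^2n^{3/2}\log^3n)$ time with at most $\Delta$ stops. On trees, and on networks of any fixed treewidth, no labelling need be given and the two bounds are $O(n^{3/2}\log^5n)$ and $O(\Delta n^{3/2}\log^5n)$.
\end{theorem}

Networks excluding a fixed minor may need labels of size about $\sqrt n$, for which Theorem~\ref{Hubs} gains nothing. For them we use a different method.

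\begin{theorem}\label{Minors}
For every graph $H$ there is $\delta>0$ with the following property. On networks without an $H$ minor whose lengths, prices and capacity are polynomially bounded integers, the single-source gas station problem with at most $\Delta$ stops can be solved by a Las Vegas algorithm in $O(\Delta n^{2-\delta})$ expected time.
\end{theorem}

Our $\delta$ is very small, and for $\Delta$ very close to $n$ the bound $\tO(n^{2.9995})$ is better.

The last theorem explains the exponent $3/2$. A {\bf caterpillar} is a path with leaves attached to it. The {\bf min-plus product} of two matrices is given by $(A\star B)[j,b]=\min_a(A[j,a]+B[a,b])$.

\begin{theorem}\label{Hard}
From either of the following inputs one can construct in $O(k^2)$ time a caterpillar with $O(k^2)$ vertices, whose lengths, prices and capacity are positive integers bounded by $(kW)^{O(1)}$, and which has the stated property for all $6\le\Delta\le\infty$.
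\begin{itemize}
\item[(i)] Three $k\times k$ matrices $A,B,C$ with entries in $\{0,\ldots,W\}$. The lengths are symmetric, and there are vertices $s,t,u_{jb}$ such that, in constant time, $\OPT_\Delta(s,u_{jb})$ determines $(A\star B)[j,b]$ and $\OPT_\Delta(s,t)$ determines $\min_{j,a,b}(A[j,a]+B[a,b]+C[j,b])$.
\item[(ii)] A complete $5$-partite graph with parts of size $k$ and edge weights in $\{0,\ldots,W\}$. The lengths need not be symmetric, and the values $\OPT_\Delta(u,v)$ for all $u,v$ determine the minimum weight of a $5$-clique in $O(k^4)$ time.
\end{itemize}
\end{theorem}

Thus, for polynomially bounded integer data, an $O(n^{\gamma})$ single-source algorithm for trees gives an $O(k^{2\gamma})$ algorithm for the min-plus product. A near-linear algorithm would give all-pairs shortest paths in dense graphs in near-quadratic time. Also, a combinatorial $O(n^{3/2-\varepsilon})$ algorithm, even for one pair $s,t$, would give truly subcubic combinatorial algorithms for triangle detection and hence for Boolean matrix multiplication~\cite{VW}. Here `combinatorial' has its usual informal meaning of avoiding the algebraic methods of fast matrix multiplication, as the algorithm of Theorem~\ref{Hubs} does. We do not claim that $3/2$ is optimal for all algorithms, since by~\cite{AV} the exponent of the min-plus product is below $3$.

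Part~(ii) bears on the question in~\cite{DKTTZ} of whether the all-pairs problem can be solved in $O(mn)$ time in networks with $m$ arcs. Such an algorithm, even for caterpillars, would find a minimum-weight $5$-clique in $O(k^4)$ time.

All three theorems concern what~\cite{PC} calls Type~II steps, where the car leaves $w$ full, buys some fuel at $v$ and reaches $u$ empty. That paper spends linear time on each middle vertex $v$. Our algorithms share this work between different middle vertices, and our reductions limit how much can be shared.

We prove the theorems in the next three sections. Theorem~\ref{Hubs} counts arithmetic operations and comparisons on real numbers, and the other two use the word RAM. The combination of separators with range searching goes back to Cabello and Knauer~\cite{CK}, and that of graph divisions with VC-dimension to Ducoffe, Habib and Viennot~\cite{DHV}. Range trees and lower envelopes are described in~\cite{BCKO}.

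\section{Proof of Theorem~\ref{Hubs}}

A {\bf state} is a pair $(w,g)$, where $w$ is a vertex and $g\in\{0,U\}$. In this section and the next, $\sigma=(w,g)$ and $\tau=(u,g')$ always denote states. Put
\[ \alpha(\sigma,v)=g-d(w,v),\qquad \beta(v,\tau)=g'+d(v,u).\]
The first is the fuel left on reaching $v$ from $\sigma$, and the second is the fuel needed at $v$ to reach $\tau$. We call $v$ {\bf admissible} for $(\sigma,\tau)$ if $\alpha(\sigma,v)\ge0$ and $\beta(v,\tau)\le U$. The cost of the {\bf move} from $\sigma$ to $\tau$ is
\[ M(\sigma,\tau)=\min_{v\text{ admissible}}c(v)\max\{0,\beta(v,\tau)-\alpha(\sigma,v)\}.\]

The next lemma rests on the exchange argument of~\cite{KMM,LGR} and appears in essentially this form in~\cite{DKTTZ}. We include the short proof.

\begin{lemma}\label{Moves}
$\OPT_\Delta(s,t)$ is the least cost of a sequence of at most $\Delta$ moves from $(s,0)$ to $(t,0)$.
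\end{lemma}

\begin{proof}
A car at $w$ with at least $g$ units can drive to the minimising vertex $v$, top up to $\beta(v,\tau)$ if it has less, and reach $u$ with at least $g'$ units. It stops at most once and pays at most $M(\sigma,\tau)$. This gives one inequality.

For the other, take a journey with stops $v_1,\ldots,v_k$ and keep its walk fixed. For $i=1,\ldots,k-1$, shift purchases between $v_i$ and $v_{i+1}$ towards the cheaper of the two, breaking ties arbitrarily. Continue until a purchase vanishes, or the car leaves $v_i$ full, or it reaches $v_{i+1}$ empty. In the first case start again with fewer stops. In the other two put $\sigma_i=(v_i,U)$ and $\sigma_i=(v_{i+1},0)$ respectively. The cost does not increase, and the fuel level changes only between these two stops, so earlier pairs are undisturbed. Put $\sigma_0=(s,0)$ and $\sigma_k=(t,0)$. The car now reaches $v_i$ with at most $\alpha(\sigma_{i-1},v_i)$ units and leaves with at least $\beta(v_i,\sigma_i)$. So $v_i$ is admissible and the payment there is at least $M(\sigma_{i-1},\sigma_i)$.
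\end{proof}

With unlimited stops we therefore have a shortest path problem on $2n$ states. With a limit, we may assume that $\Delta<2n$. We then start with $D(s,0)=0$ and $D=\infty$ elsewhere, and perform $\Delta$ {\bf rounds}, each replacing $D$ by
\[ D'(\tau)=\min_\sigma\,[D(\sigma)+M(\sigma,\tau)].\]

Call the pair $(\sigma,\tau)$ {\bf free} if $d(w,u)+g'\le g$. A free pair, such as $(\sigma,\sigma)$, has $M(\sigma,\tau)=0$, as we see by taking $v=w$. For any other pair the triangle inequality gives
\begin{equation}\label{Positive}
\beta(v,\tau)-\alpha(\sigma,v)\ge d(w,u)+g'-g>0\quad\text{for every $v$.}
\end{equation}
So once the free pairs are out of the way, the maximum in the definition of $M$ can be dropped for all middle vertices at once. What remains is linear, and is handled by the following standard tool.

\begin{lemma}\label{Envelope}
Suppose we are given $N$ affine functions of one variable, each with at most two real keys. In $O(N\log^2N)$ time we can build an {\bf envelope structure} which, given a number $z$ and an interval for each key, finds in $O(\log^3N)$ time the least value at $z$ of a function whose keys lie in those intervals.
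\end{lemma}

\begin{proof}
Build a two-dimensional range tree on the keys and store the lower envelope of each canonical subset. These subsets have total size $O(N\log^2N)$, and after one sort by slope each envelope takes linear time. A query makes a binary search in each of $O(\log^2N)$ envelopes.
\end{proof}

We now maintain a set $S$ of {\bf sources}, which are states with given values $D(\sigma)$, and a set $T$ of {\bf targets}. Initially $S$ is empty and $T$ contains all states. There are three operations.
\begin{itemize}
\item \textsc{Insert}$(\sigma)$ removes from $T$, and reports, every $\tau$ for which $(\sigma,\tau)$ is free. It then adds the new state $\sigma$ to $S$.
\item \textsc{Delete}$(\tau)$ removes $\tau$ from $T$.
\item \textsc{Best} returns the minimum of $D(\sigma)+M(\sigma,\tau)$ over $S\times T$, with a target attaining it if it is finite.
\end{itemize}
Note that $S\times T$ never contains a free pair.

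\begin{lemma}\label{Structure}
Any $O(n)$ such operations can be performed online in $O(h^2n^{3/2}\log^3n)$ time.
\end{lemma}

\begin{proof}
Number the hubs consecutively. For each hub $q$ keep a linked list of the targets $\tau\in T$ with $q\in\In(u)$, sorted by their {\bf level} $g'+\lambda(q,u)$. Let $x_q$ be the least level in this list. For a source $\sigma$ and $p\in\Out(w)$ put $y_{\sigma p}=g-\lambda(w,p)$. The pair $(\sigma,\tau)$ is free exactly when $\tau$ has level at most $y_{\sigma p}$ in the list of some $p\in\Out(w)$. So \textsc{Insert} finds the targets it must report at the heads of at most $h$ lists.

A {\bf link} is a triple $(p,v,q)$ with $p\in\In(v)$ and $q\in\Out(v)$. There are at most $nh^2$ links. We claim that the value required by \textsc{Best} is the minimum of the terms
\begin{equation}\label{Term}
D(\sigma)+c(v)\bigl(\lambda(p,v)-y_{\sigma p}+\lambda(v,q)+x_q\bigr)
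\end{equation}
over all $\sigma\in S$ and all links such that
\[ p\in\Out(w),\qquad \lambda(p,v)\le y_{\sigma p},\qquad \lambda(v,q)+x_q\le U.\]
Given such a term, let $\tau$ be the head of the list of $q$. Then $\alpha(\sigma,v)\ge y_{\sigma p}-\lambda(p,v)\ge0$ and $\beta(v,\tau)\le\lambda(v,q)+x_q\le U$. By~\eqref{Positive} the term is at least $D(\sigma)+M(\sigma,\tau)$. Conversely, given an optimal $\sigma,\tau$ and middle vertex $v$, choose hubs $p,q$ attaining $d(w,v)$ and $d(v,u)$. Since $x_q$ is at most the level of $\tau$, the conditions hold and the term is at most $D(\sigma)+M(\sigma,\tau)$. This proves the claim, and shows that a least term identifies a best target.

A {\bf change} is the addition of one source or the removal of one target. There are at most $4n$ changes, and we divide them into $O(\sqrt n)$ phases of $b=\lceil\sqrt n\rceil$ changes. A source is {\bf new} if it was added in the current phase and {\bf old} otherwise. A hub is {\bf touched} if its list has changed in the current phase. There are at most $b$ new sources and at most $bh$ touched hubs. We split the terms~\eqref{Term} into three kinds.

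\smallskip
{\it Old $\sigma$.} At the start of the phase compute for every vertex $v$ the number
\[ \val(v)=\min\,[D(\sigma)+c(v)(\lambda(p,v)-y_{\sigma p})],\]
the minimum being over old $\sigma$ and $p\in\Out(w)\cap\In(v)$ with $\lambda(p,v)\le y_{\sigma p}$. To do so, build for each $p$ an envelope structure on the functions $z\mapsto D(\sigma)-zy_{\sigma p}$ with key $y_{\sigma p}$, and query it at $z=c(v)$ for each $v$ with $p\in\In(v)$. Next build for each $q$ a structure on the functions $z\mapsto\val(v)+c(v)(\lambda(v,q)+z)$ with key $\lambda(v,q)$, where $q\in\Out(v)$ and $\val(v)<\infty$. One query at $z=x_q$ gives the least term with this $q$ and an old source. We make this query for every $q$, and repeat it whenever the list of $q$ changes.

\smallskip
{\it New $\sigma$ and untouched $q$.} At the start of the phase build a structure for each $p$. For each link $(p,v,q)$ with $\lambda(v,q)+x_q\le U$ it contains the function
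\[ z\mapsto c(v)\bigl(\lambda(p,v)-z+\lambda(v,q)+x_q\bigr)\]
with keys $\lambda(p,v)$ and $q$. These entries remain correct while $q$ is untouched. The untouched hubs form at most $bh+1$ maximal intervals. For each new $\sigma$, each $p\in\Out(w)$ and each such interval, one query at $z=y_{\sigma p}$ gives the least term after adding $D(\sigma)$. When an interval is split, we replace its queries by those for its two parts.

\smallskip
{\it New $\sigma$ and touched $q$.} Before the first phase build a structure for each pair $(p,q)$ that occurs in a link. For each link $(p,v,q)$ it contains $z\mapsto c(v)(\lambda(p,v)+\lambda(v,q)+z)$ with keys $\lambda(p,v)$ and $\lambda(v,q)$. For each new $\sigma$, each $p\in\Out(w)$ and each touched $q$, one query at $z=x_q-y_{\sigma p}$ gives the least term after adding $D(\sigma)$. We repeat it whenever the list of $q$ changes.

\smallskip
We keep all current answers in a balanced search tree, whose minimum answers \textsc{Best}. Starting a phase takes $O(nh^2\log^3n)$ time. Adding a source needs $O(bh^2)$ queries. Removing a target changes at most $h$ lists, and each of these needs $O(bh)$ queries. The total time is $O((\sqrt n\cdot nh^2+n\cdot bh^2)\log^3n)$, as required.
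\end{proof}

With unlimited stops we run Dijkstra's algorithm in the following form. Give $(s,0)$ the value $0$, delete it from $T$ and put it in a queue. While the queue is non-empty, take out a state $\sigma$ and insert it. Every reported target receives the value $D(\sigma)$ and joins the queue. When the queue is empty, call \textsc{Best}. If the result is infinite, stop. Otherwise give that value to the target returned, delete it and put it in the queue. At all times the queued states have the largest value assigned so far, and no state of $T$ is at a smaller distance. So all assigned values are correct.

To perform a round, start afresh and go through the states with finite $D(\sigma)$ in increasing order of this value. Before inserting $\sigma$, call \textsc{Best} repeatedly. As long as the result is at most $D(\sigma)$, record it as $D'(\tau)$ for the target returned and delete $\tau$. This is correct because no later source has value below $D(\sigma)$. Then insert $\sigma$ and put $D'(\tau)=D(\sigma)$ for each reported $\tau$. This is correct because no earlier source reaches $\tau$ so cheaply. After the last insertion, extract the remaining finite values with \textsc{Best} and \textsc{Delete}. A round uses $O(n)$ operations, so the first part of the theorem follows from Lemmas~\ref{Moves} and~\ref{Structure}.

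For fixed treewidth we use the usual separator labelling~\cite{GPPR}. Find a tree decomposition of bounded width in linear time~\cite{Bod}, and choose a bag whose removal leaves components of at most half the size. Make each vertex of the bag a hub of all vertices of the current subgraph, labelled by the finite distances to and from it in that subgraph, and recurse on the components. A shortest path is accounted for at the first level where it meets the chosen bag. This gives $h=O(\log n)$ in $O(n\log^2n)$ time and completes the proof of Theorem~\ref{Hubs}.

\section{Proof of Theorem~\ref{Minors}}

In this section constants may depend on $H$. We restrict to the component of $s$, and add any missing reverse arcs with length $U+1$. No journey can use the new arcs, and all distances are now finite. The network has $O(n)$ arcs. We need three known results.

\begin{itemize}
\item[(a)] For $1\le r\le n$ one can find in $\tO(n^{3/2})$ time an {\bf $r$-division}. This is a partition of the edges into $O(n/r)$ pieces, each with $O(r)$ vertices and $O(\sqrt r)$ {\bf boundary} vertices, meaning vertices shared with another piece~\cite{AST,Fre87}.
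\item[(b)] The balls $\{u:d(q,u)\le x\}$ of a directed graph without a $K_j$ minor form a set system of VC-dimension at most $j-1$~\cite{LW}. (For integer lengths, subdivide the arcs.) By duality and the Sauer--Shelah lemma~\cite[Chapter~10]{Mat}, the vertices have only $L^{O(1)}$ different patterns of membership in any $L\ge2$ balls. Reversing the arcs gives the same for the balls $\{w:d(w,p)\le x\}$.
\item[(c)] Let $N\ge J^{18}$, and let $X,Y$ be $N\times J$ and $J\times N$ integer matrices with entries of absolute value $N^{O(1)}$. After $O(N^2/J^{0.063})$ preprocessing time, any entry of $XY$ can be found in $O(J^{0.437})$ time~\cite[Theorem~3]{AV}.
\end{itemize}

We write $\partial Q$ for the boundary of a piece $Q$ and call its other vertices {\bf interior}. If $v\in Q$ and $w$ is not interior to $Q$, then every path between $w$ and $v$ meets $\partial Q$. With each $r$-division we compute the distances in $G$ to and from all boundary vertices, and the distances within each piece. This takes $\tO(n^2/\sqrt r+nr)$ time, after which any distance can be found in $O(\sqrt r)$ time.

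We first extend the subcubic min-plus product to a wider class of arrays. The proof adapts the comparison of differences due to Fredman~\cite{Fre76}, and its use in reducing real min-plus products to triangle counting by Chan, Vassilevska Williams and Xu~\cite{CVX}.

\begin{lemma}\label{Array}
Let $F(i,p,q)$ be numbers indexed by $1\le i,p,q\le N$. Suppose that for all $p,p',q,q'$ the sign (positive, zero or negative) of
\[ F(i,p,q)-F(i,p',q)-F(i,p,q')+F(i,p',q')\]
does not depend on $i$. Then a Las Vegas algorithm finds $\min_pF(i,p,q)$ for all $i,q$ with an expected $O(N^{3-1/900})$ operations and evaluations of $F$.
\end{lemma}

\begin{proof}
Put $\kappa=\lfloor N^{1/900}\rfloor$ and cover the indices $p$ by $O(N/\kappa^{25})$ blocks of size $\kappa^{25}$. It suffices to find the minima over one block $P$ in $O(N^2\kappa^{24})$ expected time.

For $p,p'\in P$, say that $p$ {\bf beats} $p'$ at $(i,q)$ if $F(i,p,q)<F(i,p',q)$. Sort the indices $q$ by $F(1,p,q)-F(1,p',q)$. By the hypothesis, for every $i$ the indices $q$ at which $p$ beats $p'$ form a prefix of this order, which we find by binary search. Cut the order into at most $\kappa^{26}$ runs of length $O(N/\kappa^{26})$. Say that $p$ beats $p'$ {\bf clearly} at $(i,q)$ if the whole run containing $q$ lies in the prefix. For each $p,p',i$ at most one run is cut by the end of the prefix. So there are $O(\kappa^{50}\cdot N\cdot N/\kappa^{26})=O(N^2\kappa^{24})$ quadruples for which $p$ beats $p'$ at $(i,q)$ but not clearly. List them, and for each one record $F(i,p,q)$ as a candidate for $(i,q)$.

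Divide $P$ into $\kappa^2$ groups of size $\kappa^{23}$. For each $p'\in P$ and each group define $0$--$1$ matrices $X,Y$ whose inner index is a pair $(p,\rho)$, with $p$ in the group and $\rho$ a run for $(p,p')$. Put $X[i,(p,\rho)]=1$ if $\rho$ lies in the prefix for $i$, and $Y[(p,\rho),q]=1$ if $q\in\rho$. Then $(XY)[i,q]$ counts the members of the group which beat $p'$ clearly at $(i,q)$. Pad the inner dimension to $J=\kappa^{50}$ and apply~(c). The $\kappa^{27}$ products need $O(N^2\kappa^{27-3.15})$ preprocessing time, and a query takes $O(\kappa^{21.85})$ time. Sorting and writing down the matrices take $O(N\kappa^{77}\log N)=O(N^2)$ time.

Now fix $(i,q)$. Sample $\kappa^{24}$ members of $P$ independently and uniformly, and let $p'$ be the best of them. Make the $\kappa^2$ queries for $p'$, and evaluate $F$ on every group with a non-zero count. Every index which beats $p'$ is either in such a group or among the recorded candidates, so we find the minimum. The expected number of indices which beat $p'$ is at most
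\[ \sum_{j=1}^{\kappa^{25}}(1-j/\kappa^{25})^{\kappa^{24}}\le\sum_{j\ge1}e^{-j/\kappa}\le\kappa.\]
Hence the expected time for $(i,q)$ is $O(\kappa^{24}+\kappa^{23.85}+\kappa\cdot\kappa^{23})=O(\kappa^{24})$.
\end{proof}

A {\bf test} is a triple $(\sigma,\tau,z)$, where $z\ge0$ is a polynomially bounded integer. It {\bf succeeds} if $M(\sigma,\tau)\le z$. As $z\ge0$, this means that some admissible $v$ satisfies
\begin{equation}\label{Test}
\beta(v,\tau)-\alpha(\sigma,v)-z/c(v)\le0.
\end{equation}

\begin{lemma}\label{Tests}
There is $0<\eta<1/2$ such that any $K$ tests, where $n\le K\le n^2$, can be decided by a Las Vegas algorithm in $\tO(Kn^{1-\eta})$ expected time.
\end{lemma}

\begin{proof}
Take an $r$-division with $r=\lfloor n^\varepsilon\rfloor$, where $0<\varepsilon\le1/4$ is chosen below. For each piece $Q$ and each test we decide whether an admissible $v\in Q$ satisfies~\eqref{Test}. If $w$ or $u$ is interior to $Q$ we try every $v$. This happens for at most two pieces per test and costs $O(Kr^{3/2})$ in total. Now fix $Q$ and consider the remaining tests. By repeating vertices, we may assume that $\partial Q$ is listed with exactly $N=\Theta(\sqrt r)$ entries. For the $i$-th test $(\sigma,\tau,z_i)$ and $p,q\in\partial Q$ put $y_i(p)=g-d(w,p)$ and $x_i(q)=g'+d(q,u)$. For $v\in Q$ we have
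\begin{equation}\label{Boundary}
\alpha(\sigma,v)=\max_p\,[y_i(p)-d(p,v)],\qquad \beta(v,\tau)=\min_q\,[d(v,q)+x_i(q)].
\end{equation}

The {\bf signature} of the test is the list of sizes of the $2N$ sets
\[ \{v\in Q:d(p,v)\le y_i(p)\}\quad\text{and}\quad\{v\in Q:d(v,q)\le U-x_i(q)\}.\]
As in the local edge orderings of~\cite{PC}, the possible sets for a given $p$, or a given $q$, are nested. So the signature can be found by $2N$ binary searches, and it determines the sets themselves. By~\eqref{Boundary} it also determines the set $Z$ of admissible vertices in $Q$. On the other hand, the signature depends only on $g,g'$ and on the membership of $w$ and $u$ in $O(r^{3/2})$ fixed balls. By~(b) there are $O(r^C)$ signatures, for a constant $C$ depending only on $H$. Choose $\varepsilon=1/(C+4)$, and sort the tests by signature in $\tO(KN)$ time.

For each signature that occurs and has $Z\ne\emptyset$, define
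\[ f_{pq}(z)=\min_{v\in Z}\,[d(p,v)+d(v,q)-z/c(v)],\qquad F(i,p,q)=f_{pq}(z_i)-y_i(p)+x_i(q).\]
By~\eqref{Boundary}, the question for the $i$-th test is whether $\min_{p,q}F(i,p,q)\le0$.

Each of the $N^4=O(r^2)$ functions $f_{pq}-f_{p'q}-f_{pq'}+f_{p'q'}$ is piecewise linear with $O(r)$ pieces. So in $\tO(r^3)$ time we can cut the real line into $O(r^3)$ points and open intervals on each of which all these functions have constant sign. Put two tests in the same class if they have the same signature and their numbers $z_i$ lie in the same part. Over all signatures, the cutting takes $\tO(r^{C+3})$ time and gives $O(r^{C+3})=O(K/N)$ classes. Split each class into batches of $N$ tests, filling the last batch with repetitions. There are $O(K/N)$ batches.

Each batch satisfies the hypothesis of Lemma~\ref{Array}, because the terms $y_i$ and $x_i$ cancel in the alternating sum. An evaluation of $F$ is a binary search among rationals of $O(\log n)$ bits. So the expected time, summed over all pieces, is
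\[ \tO\Bigl(\frac nr\cdot\frac KN\cdot N^{3-1/900}\Bigr)=\tO(Knr^{-1/1800}).\]
This dominates the other costs, and we may take $\eta=\varepsilon/1800$.
\end{proof}

It remains to perform a round in subquadratic time. All finite values of $D'$ are polynomially bounded integers. By simultaneous binary search it is enough to solve the following problem $O(\log n)$ times: given an integer $\theta(\tau)$ for every state $\tau$, decide for each $\tau$ whether $D'(\tau)\le\theta(\tau)$.

Form one sorted list of the sources $\sigma$ with finite values $D(\sigma)$ and the targets $\tau$ with values $\theta(\tau)$, putting sources first in case of ties. Only the sources preceding $\tau$ matter for $\tau$. Cut the list into {\bf windows} of $b=\lceil n^{\eta/2}\rceil$ items. The pairs in which a source precedes a target in the same window give $O(nb)$ tests $(\sigma,\tau,\theta(\tau)-D(\sigma))$. Lemma~\ref{Tests} decides them all in $\tO(n^{2-\eta/2})$ expected time.

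For the other pairs we go through the windows in order, maintaining
\[ \val(v)=\min\{D(\sigma)-c(v)\alpha(\sigma,v):\sigma\text{ in an earlier window},\ \alpha(\sigma,v)\ge0\}.\]
If $\tau$ is in the current window, then $\theta(\tau)-D(\sigma)\ge0$ for all these sources. So by~\eqref{Test}, one of them satisfies $D(\sigma)+M(\sigma,\tau)\le\theta(\tau)$ if and only if
\begin{equation}\label{Earlier}
\min\{\val(v)+c(v)\beta(v,\tau):\beta(v,\tau)\le U\}\le\theta(\tau).
\end{equation}

To evaluate this we use a $b$-division. For each piece $Q$ and $q\in\partial Q$ build an envelope structure on the functions $z\mapsto\val(v)+c(v)(d(v,q)+z)$ with key $d(v,q)$, where $v\in Q$ and $\val(v)<\infty$. For each target in the window, query it at $z=g'+d(q,u)$ with key at most $U-z$. No answer is below the left side of~\eqref{Earlier}. By~\eqref{Boundary} the answers account exactly for every piece, except possibly one which has $u$ in its interior. We examine that piece directly in $O(b^{3/2})$ time.

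We update $\val$ in the same way. For each $Q$ and $p\in\partial Q$ build a structure on the functions $z\mapsto D(\sigma)-z(g-d(w,p))$ with key $g-d(w,p)$, where $\sigma$ is in the current window. For each $v\in Q$ query it at $z=c(v)$ with key at least $d(p,v)$, and add $c(v)d(p,v)$ to obtain a candidate for $\val(v)$. Again each source has at most one piece to be examined directly.

The boundaries have total size $O(n/\sqrt b)$, so a window takes $\tO(n\sqrt b)$ time. The $O(n/b)$ windows and the preparation of the division take $\tO(n^2/\sqrt b)$ time. Hence a round takes $\tO(n^{2-\eta/4})$ expected time, and Theorem~\ref{Minors} holds with $\delta=\eta/5$.

\section{Proof of Theorem~\ref{Hard}}

Our networks consist of a {\bf core}, which is a tree with symmetric positive integer lengths and positive integer prices, and further leaves called {\bf depots}. A depot $u$ is attached to a core vertex $q(u)$. It has integer offsets $e^+(u),e^-(u)$ and a positive integer $\toll(u)$. The arc leaving $u$ has length $U/2+e^+(u)$, the arc entering $u$ has length $U/2+e^-(u)$, and the price at $u$ is $\toll(u)/U$. We will take $U$ so large that every visit to a depot requires almost a full tank of its fuel. Multiplying all prices by $U$ at the end makes them integers.

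The {\bf excess} of a step from the depot $u$ to the depot $u'$ is
\[ z(u,u')=e^+(u)+d(q(u),q(u'))+e^-(u').\]
Put $\mu(u,u')=0$ if $z(u,u')\le0$. Otherwise put
\[ \mu(u,u')=\min_{v\text{ in the core}}c(v)\bigl[e^+(u)+d(q(u),v)+d(v,q(u'))+e^-(u')\bigr].\]
In either case $\mu(u,u')\ge z(u,u')$. The {\bf value} of a sequence $u_0,\ldots,u_r$ of depots is $\sum_{i<r}[\toll(u_i)+\mu(u_i,u_{i+1})]$. Let $\Phi(s,t)$ be the least value of a sequence from $s$ to $t$.

\begin{lemma}\label{Depots}
Let the integer $N$ bound the diameter of the core, its prices, the tolls and the absolute values of the offsets, and let $U=72N^4$. If $\Phi(s,t)$ is attained by a sequence of $r$ steps, then $\lceil\OPT_\Delta(s,t)\rceil=\Phi(s,t)$ for all $2r\le\Delta\le\infty$.
\end{lemma}

\begin{proof}
Follow the optimal sequence, filling the tank before leaving each depot. On a step of positive excess, go through the minimising vertex $v$ and buy exactly the shortfall there. This is possible because the distances between depots and core vertices are at most $U/2+2N\le U$. Comparing also with the one-step sequence, we get $\OPT_\Delta(s,t)\le\Phi(s,t)\le5N^2$.

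Now take an optimal journey and cut it into legs at its visits $u_0,u_1,\ldots$ to depots. It buys at most $5N^2$ units in the core, and each leg has length at least $U-2N$. So each leg begins with at least $U-7N^2$ units and ends with at most $7N^2$. At each depot visit except the last, the car therefore pays at least $(1-14N^2/U)\toll(u_i)$.

On a leg of positive excess the car must buy fuel in the core. Let $v$ be the cheapest core vertex at which it does so on this leg. The amount bought in the core on the leg is at least the length of the leg minus $U$, and the leg passes through $v$. So this fuel costs at least $\mu(u_i,u_{i+1})$. Altogether
\[ \OPT_\Delta(s,t)\ge(1-14N^2/U)\Phi(s,t)\ge\Phi(s,t)-70N^4/U>\Phi(s,t)-1.\qedhere\]
\end{proof}

Multiply all input weights, and the bound $W\ge1$, by $16k$. A non-negative error smaller than $16k$ in a sum of weights can then be removed by rounding down. Put
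\[ P=kW,\qquad E=16k^2P,\qquad R=10E,\qquad \Gamma=5kR.\]

We use the same kind of core in both parts. It encodes a $2k\times k$ matrix $B$ with entries in $\{0,\ldots,W\}$. Put $B'[a,b]=B[a,b]+(k-b)W$. These numbers lie in $[0,P]$ and do not increase with $b$. The spine of the core is a path $o,q_0,q_1,\ldots,q_k$, all of whose vertices have price $4k$. The edge $oq_0$ has length $2(k+1)\Gamma$ and its other edges have length $P$. For $1\le a\le2k$ and $1\le b\le k$, attach to $q_b$ a leaf $v_{ab}$ of price $4k-a$ by an edge of length
\[ \left\lceil\frac{Pa^2+B'[a,b]}{2(4k-a)}\right\rceil.\]
All depots will be attached to the spine, so the network is a caterpillar. Finally put
\[ \zeta_a=2Pa,\qquad \phi_a=P(8ka-a^2),\]
and note that $0\le\phi_a\le E$. Cheaper fuel lies further from the spine, and the next lemma shows that the amount of fuel needed selects a row of $B$.

\begin{lemma}\label{Select}
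If $q(u)\in\{o,q_0\}$, $q(u')=q_b$ with $b\ge1$, and $z(u,u')=\zeta_a$, then
\[ 0\le\mu(u,u')-\phi_a-B'[a,b]<8k.\]
\end{lemma}

\begin{proof}
Buying on the spine costs at least $4k\zeta_a=\phi_a+Pa^2\ge\phi_a+P$. Buying at $v_{a'b'}$ requires a return trip along its edge, and also along the spine if $b'>b$. Since
\[ (4k-a')\zeta_a+Pa'^2=\phi_a+P(a-a')^2,\]
the cost is at least
\[ \phi_a+P(a-a')^2+B'[a',b']+P\max\{0,b'-b\}.\]
If $a'\ne a$ or $b'>b$, this is at least $\phi_a+P\ge\phi_a+B'[a,b]$. Otherwise it equals $\phi_a+B'[a,b']\ge\phi_a+B'[a,b]$. At $v_{ab}$ itself the cost exceeds $\phi_a+B'[a,b]$ only through the rounding, which adds less than $2(4k-a)<8k$.
\end{proof}

We also need the car to remember an index while it crosses the core. We store the index in the fuel level, so that increasing it needs too much fuel and decreasing it incurs too large a toll. Kociumaka and Polak~\cite{KP} play off the number of edges of a path against its length in a similar way.

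\begin{proof}[Proof of part (i)]
Extend $B$ by $k$ rows of zeros. For $1\le j,a,b\le k$ take the following depots. Each has $e^+=e^-$, so the lengths are symmetric.
\[
\begin{array}{c|c|c|c}
\text{depot}&\text{attached to}&\text{offset}&\text{toll}\\ \hline
s&o&0&R\\
w_{ja}&o&-(k+1+j)\Gamma+\zeta_a&jR+A[j,a]+E-\phi_a\\
u_{jb}&q_b&-(k+1-j)\Gamma-Pb&(k+1-j)R+C[j,b]+bW\\
t&q_0&0&R
\end{array}
\]
The steps from $s$ to $w_{ja}$ and from $u_{jb}$ to $t$ have negative excess, and
\[ z(w_{ia},u_{jb})=(j-i)\Gamma+\zeta_a.\]
The steps from $s$ to $u_{jb}$, from $s$ to $t$ and from $w_{ja}$ to $t$ have excess at least $\Gamma$. By Lemma~\ref{Select}, up to an error in $[0,8k)$ the sequences $s,w_{ja},u_{jb}$ and $s,w_{ja},u_{jb},t$ have the respective values
\begin{gather}
(j+1)R+E+(k-b)W+A[j,a]+B[a,b],\label{Product}\\
(k+2)R+E+P+A[j,a]+B[a,b]+C[j,b].\label{Triangle}
\end{gather}
So $\Phi(s,u_{jb})<(j+2)R$ and $\Phi(s,t)<(k+3)R$, and both are smaller than $\Gamma$.

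Take an optimal sequence from $s$ to $u_{jb}$ or to $t$, and consider its first step to a depot not attached to $o$. Its excess is less than $\Gamma$, so it goes from some $w_{ia}$ to some $u_{i'b'}$ with $i'\le i$. The tolls of $s$ and $w_{ia}$ total at least $(i+1)R$. If the sequence continues beyond $u_{i'b'}$, its tolls total at least $(k+2+i-i')R$.

If the destination is $u_{jb}$, the sequence therefore cannot continue. Hence $i'=j$ and $b'=b$, and $(i+1)R<(j+2)R$ forces $i=j$. If the destination is $t$, the sequence does continue, which forces $i=i'$. In both cases it pays every term in the value of one of the sequences considered in~\eqref{Product} and~\eqref{Triangle}. So one of those is optimal. Lemma~\ref{Depots} recovers its value from $\OPT_\Delta$, and subtracting the known terms and rounding gives the required minima.
\end{proof}

\begin{proof}[Proof of part (ii)]
Write $x_i\in\{1,\ldots,k\}$ for a vertex in the $i$-th part, and $\omega_{ij}$ for the weight of the edge between $x_i$ and $x_j$. Build the core from $B[x_2,x_3]=\omega_{23}$ and $B[k+x_3,x_5]=\omega_{35}$. There are $4k^2$ depots $u$, each with four parameters.
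\[
\begin{array}{c|c|c|c|c|c}
u&q(u)&I(u)&J(u)&\zeta(u)&\chi(u)\\ \hline
u^1(x_1,x_2)&q_0&0&x_1&\zeta_{x_2}&E-\phi_{x_2}\\
u^2(x_1,x_3)&q_{x_3}&x_1&k+x_3&0&\omega_{13}+x_3W\\
u^3(x_3,x_4)&q_0&k+x_3&2k+x_4&\zeta_{k+x_3}&\omega_{34}+E-\phi_{k+x_3}\\
u^4(x_4,x_5)&q_{x_5}&2k+x_4&3k+1&0&0
\end{array}
\]
Put $\toll(u)=(J(u)-I(u))R+\chi(u)$ and
\[ e^-(u)=I(u)\Gamma-d(q_0,q(u)),\qquad e^+(u)=-J(u)\Gamma-d(q_0,q(u))+\zeta(u).\]

Call a step from $u$ to $u'$ {\bf matched} if $J(u)=I(u')$. One end of a matched step is attached to $q_0$, so its excess is $\zeta(u)$. The sequences of matched steps from $u^1(x_1,x_2)$ to $u^4(x_4,x_5)$ are exactly those through $u^2(x_1,x_3)$ and $u^3(x_3,x_4)$ for some $x_3$. By Lemma~\ref{Select}, up to an error in $[0,16k)$ such a sequence has value
\[ (2k+x_4)R+2E+P+(k-x_5)W+\omega_{13}+\omega_{23}+\omega_{34}+\omega_{35}.\]
Including the error, this is less than $(2k+x_4+1)R\le4kR$.

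A step with $I(u')>J(u)$ has excess at least $\Gamma-2kP\ge4kR$, so an optimal sequence $u_0,\ldots,u_r$ between these depots has no such step. Its tolls total at least
\[ R\sum_{i<r}\bigl(J(u_i)-I(u_i)\bigr)=(2k+x_4)R+R\sum_{i<r}\bigl(J(u_i)-I(u_{i+1})\bigr),\]
so all its steps are matched. By Lemma~\ref{Depots} we obtain $\min_{x_3}(\omega_{13}+\omega_{23}+\omega_{34}+\omega_{35})$ for every choice of $x_1,x_2,x_4,x_5$. Adding the other six weights and minimising takes $O(k^4)$ time.
\end{proof}

In both parts there are $O(k^2)$ vertices, all numbers are bounded by $(kW)^{O(1)}$, and the optimal sequences exhibited have at most three steps. This completes the proof of Theorem~\ref{Hard}.

\section{Generalisations}

We end with some further consequences and the questions that remain.
\begin{enumerate}
\item Running Theorem~\ref{Hubs} from every vertex solves the all-pairs problem on networks of fixed treewidth in $\tO(n^{5/2})$ time, for constant $\Delta$ or unlimited stops. By Theorem~\ref{Hard}(ii), a combinatorial algorithm with a smaller exponent would detect $5$-cliques combinatorially in $O(k^{5-\varepsilon})$ time for some $\varepsilon>0$.
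\item A hub labelling depends on neither the prices nor the car, so it can be computed once for a network. Networks of bounded highway dimension with polynomially bounded integer lengths, a standard model of roads, have labellings of polylogarithmic size~\cite{ADFGW}. After this preprocessing, Theorem~\ref{Hubs} gives the bounds $\tO(n^{3/2})$ and $\tO(\Delta n^{3/2})$ for them too.
\item The same bounds hold for $n$ points of $\mathbb R^j$ in the rectilinear metric, for fixed $j$. For each $e\in\{-1,1\}^j$, a range tree expresses the set of pairs $(u,v)$ with $e_i(v_i-u_i)\ge0$ for all $i$ as a union of products $X\times Y$, with each point in $O(\log^jn)$ of them. Make each product a hub $p$, with $\lambda(u,p)=-\langle e,u\rangle$ for $u\in X$ and $\lambda(p,v)=\langle e,v\rangle$ for $v\in Y$.
\item With integer data, a vertex without a station can be given a price exceeding $2nU$ times the largest true price. The moves of Lemma~\ref{Moves} involve integer amounts, so an optimal sequence buys fuel there only if the original instance has no feasible journey.
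\item We do not know whether Theorem~\ref{Minors} has a subquadratic counterpart for unlimited stops. Lemma~\ref{Tests} needs its tests in advance, whereas Dijkstra's algorithm produces them one at a time. We also leave open whether the factor $\Delta$ is needed on trees, and whether algebraic methods can bring the exponent for trees down to half that of the min-plus product.
\end{enumerate}

\end{document}
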